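# Recurrence and transience of perfect integrate-and-fire inhibitory networks on the boundary of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasolov proved that a network of perfect integrate-and-fire inhibitory neurons with a common drift is stable if each neuron sends the same mean signal to all the others and has a strictly larger mean reset. We show that, for noise with a nonsingular Gaussian part, none of these inequalities can be relaxed. We then study the boundary, where equality holds for the neurons in a set $I$. Suppose that their resets have regularly varying tails $\overline F_i$ with exponents in $(1,p)$, where $p\le2$, and that all other inputs have finite $p$-th moments. We prove that the network is recurrent if $\int_1^\infty\prod_{i\in I}(x^2\overline F_i(x))^{-1}dx=\infty$, and transient otherwise. For example, $N\ge2$ neurons with Brownian noise, unit signals and Pareto resets of mean one and exponent $\alpha\in(1,2)$ are recurrent exactly when $\alpha\ge2-1/N$.

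## 1 Introduction

We consider a finite network of *perfect integrate-and-fire* neurons. Each membrane potential, measured from its threshold, moves as a Lévy process with negative drift and no negative jumps. When it reaches zero the neuron spikes. Its potential is reset to a random positive level, and all other potentials receive random positive signals.

Prasolov (2018) studied the case where the drifts are equal and neuron $i$ has mean reset $H_i$ and sends signals of mean $w_i$. Assuming finite means and non-degenerate noise, he used fluid limits to prove that the network is Harris positive recurrent if $H_i>w_i$ for all $i$. We ask how much of this conclusion survives without the strict inequalities.

Without the Lévy noise this is the hourglass model of Cottrell (1992). Conditions for its ergodicity and transience were obtained by Fricker *et al.* (1994), Karpelevich *et al.* (1995) and Cottrell and Turova (2000). These conditions are expressed through first moments. Instability typically arises because some neurons silence the others, which Prasolov calls partial stability.

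We first show that Prasolov's inequalities are necessary for a stationary distribution to exist. Our main result concerns the boundary, where $H_i\ge w_i$ for all $i$, with equality for some. There first moments do not decide recurrence. When the resets of the neurons with $H_i=w_i$ have regularly varying tails of infinite variance, polynomially heavier than those of the other inputs, we give a necessary and sufficient condition for recurrence. It holds for any number of neurons and any slowly varying factors, and it needs no smoothness or non-lattice assumption. The transient networks it produces are not partially stable, since every neuron spikes forever. We do not decide recurrence when a neuron with $H_i=w_i$ has a reset of finite variance.

The closest earlier results we know are one-dimensional. For two neurons with constant signals and no noise, the difference of the potentials is an oscillating random walk (Kemperman (1974)). Our threshold $\alpha_1+\alpha_2=3$ for the tail exponents then agrees with the one found by Rogozin and Foss (1978). Menshikov *et al.* (2018) and Georgiou *et al.* (2019) treat related heavy-tailed chains, on unions of half-lines and on the line, by Lyapunov functions. Peres *et al.* (2013) study multidimensional zero-drift walks that switch between step distributions having more than two moments.

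The form of our criterion has a classical explanation. Remove the noise, make the signals constant and take lattice resets. Up to a common shift, the potentials are then independent random walks, and only the lowest one moves. They meet when their ascending ladder processes intersect. Independent renewal processes intersect infinitely often if and only if the product of their renewal sequences is not summable (see, e.g., Alexander and Berger (2016)).

With noise this renewal structure is lost. All potentials move at once, the accumulated noise is unbounded, and it changes the order of the spikes. Moreover, in the borderline case the answer depends on slowly varying factors that a scaling limit does not see. We therefore turn the intersection criterion into a Lyapunov function. Its martingale property does not depend on the order of the spikes, and it is regular enough for the noise to cause only polynomially small errors. The regularity comes from a Fourier argument in the tradition of Garsia and Lamperti (1962) and Erickson (1970).

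Section 2 contains the model, the theorems and the auxiliary lemmas. The lemmas are proved in Section 3, the recurrence criterion in Section 4, and the necessity of Prasolov's condition in Section 5. The Appendix justifies two remarks.

## 2 Model and results

Let $N\ge2$. Let $X$ be an $N$-dimensional Lévy process whose coordinates have no negative jumps. For each $i$, let $(\xi^{(k)}_{i1},\dots,\xi^{(k)}_{iN})$, $k\ge1$, be i.i.d. vectors with strictly positive entries. These $N$ sequences and $X$ are independent. The entries of one vector may be dependent, and so may the coordinates of $X$. Throughout, all means are finite and

$$\mathbb EX_i(1)=-\nu<0,\qquad \mathbb E\xi^{(1)}_{ii}=H_i,\qquad \mathbb E\xi^{(1)}_{ij}=w_i\quad(j\ne i).\tag{1}$$

Neuron $i$ spikes when its potential reaches zero. Let $\eta_i(t)$ be the number of its spikes in $[0,t)$. Starting from $z\in[0,\infty)^N$, the potentials are

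$$Z_i(t)=z_i+X_i(t)+\sum_{j=1}^N\sum_{k=1}^{\eta_j(t)}\xi^{(k)}_{ji}.$$

Paths are left-continuous, so $Z_i(t)=0$ at a spike of neuron $i$. Prasolov assumes that two potentials never vanish together. If they do, we let only the neuron with the smallest index spike.

The $k$-th spike of neuron $i$ cannot occur before $X_i$ reaches $-\sum_{l<k}\xi_{ii}^{(l)}$. Hence $\sup_z\mathbb E\eta_i(t)<\infty$ for every $t$, as in Lemma 3 of Prasolov (2018).

Write $|z|=\max_i|z_i|$. The network is *recurrent* if there is $R_0$ such that $\liminf_{t\to\infty}|Z(t)|\le R_0$ a.s. for every initial state. It is *transient* if $|Z(t)|\to\infty$ a.s. for every initial state.

**Theorem 1.** *Assume (1), and let the Gaussian part of $X$ have a nonsingular covariance matrix. If $H_i<w_i$ for some $i$, the network is transient. If $H_i\le w_i$ for some $i$, it has no stationary distribution.*

Call neuron $i$ *critical* if $H_i=w_i$. Let $I$ be the set of critical neurons, and put $\overline F_i(x)=\mathbb P\{\xi^{(1)}_{ii}>x\}$.

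**Theorem 2.** *Assume (1), with $H_i\ge w_i$ for all $i$ and $I\ne\emptyset$. Suppose that for some $p\in(1,2]$:*

*(A) for each $i\in I$, the tail $\overline F_i$ is regularly varying with index $-\alpha_i$, where $1<\alpha_i<p$;*

*(B) $X(1)$, the signals $\xi^{(1)}_{ij}$, $i\ne j$, and the resets $\xi^{(1)}_{jj}$, $j\notin I$, have finite $p$-th moments.*

*Then the network is recurrent if*

$$\int_1^\infty\prod_{i\in I}\frac1{x^2\overline F_i(x)}\,dx=\infty,\tag{2}$$

*and transient otherwise.*

Put $\sigma=\sum_{i\in I}(2-\alpha_i)$. Under these assumptions the network is recurrent if $\sigma<1$ and transient if $\sigma>1$. If $\sigma=1$, the slowly varying factors decide.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose there are $n$ critical neurons, each with $\overline F_i(x)\sim c_ix^{-\alpha}(\log x)^\beta$. Then the network is recurrent if and only if $\alpha>2-1/n$, or $\alpha=2-1/n$ and $\beta\le1/n$.*

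For example, take independent Brownian noises with drift $-\nu$, all signals equal to one, and $\overline F_i(x)=(1+x/(\alpha-1))^{-\alpha}$ with $1<\alpha<2$. These networks all have the same first moments, and none has a stationary distribution. They are recurrent for $\alpha\ge2-1/N$ and transient for $\alpha<2-1/N$.

**Remark 1.** Under the assumptions of Theorem 2, every neuron spikes infinitely often a.s., even when the network is transient.

**Remark 2.** Condition (B) cannot be dropped. The criterion can fail when the signals have the same tails as the resets.

### 2.1 Random walks, blocks and auxiliary results

Until the end of Section 4 the assumptions of Theorem 2 are in force. The letters $C,c$ denote positive constants that do not depend on the initial state. Fix $\gamma>0$ such that

$$\gamma<\frac{\alpha_i-1}2,\qquad\gamma\le\frac{2-\alpha_i}{4\sigma}\qquad(i\in I).$$

We separate the resets from the other inputs by putting

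$$S_i(n)=\sum_{k=1}^n(\xi^{(k)}_{ii}-w_i),\qquad Y_i(t)=z_i+S_i(\eta_i(t)),$$

$$M_i(t)=X_i(t)+\nu t+\sum_{j\ne i}\sum_{k=1}^{\eta_j(t)}(\xi^{(k)}_{ji}-w_j),\qquad W=Y+M.$$

Then $W_i(t)-Z_i(t)=\nu t-\sum_jw_j\eta_j(t)$ does not depend on $i$. In particular, *a neuron spikes only when its coordinate of $W$ is minimal*. We measure the noise by

$$\mathcal E(t)=\max\Big(\sup_{t'\le t}|M(t')|,\ \max_{j\notin I,\ k\le\eta_j(t)}\xi^{(k)}_{jj}\Big).$$

Let $T_0<T_1<\cdots$ be the spike times of critical neurons. Let $\mathcal F_k$ be the history up to $T_k$. It includes the identity of the neuron spiking at $T_k$, but not the vector used at that spike. Let $\mathcal Z_0$ be the set of initial states for which $T_0=0$.

**Lemma 1.** *For every $a\in I$ we have $\mathbb E[T_0+\sum_j\eta_j(T_0)]\le C(1+z_a)$. If $z\in\mathcal Z_0$ and $\kappa\ge1$ is an $(\mathcal F_k)$-stopping time, then $\mathbb E\,\mathcal E(T_\kappa)^p\le C\,\mathbb E\kappa$.*

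The next two lemmas concern a single centred walk $S_i$, $i\in I$. Put

$$u_i(x)=\frac1{(1+x)^2\overline F_i(x)},\qquad x\ge0.$$

This function is regularly varying with index $\alpha_i-2\in(-1,0)$.

**Lemma 2.** *There is a bounded continuous function $g_i:\mathbb R\to(0,\infty)$ such that:*

*(a) $cu_i(x)\le g_i(x)\le Cu_i(x)$ for $x\ge0$, and $g_i(-x)=O(x^{-n})$ as $x\to\infty$, for every $n$;*

*(b) $|g_i(x')-g_i(x)|\le C(h/x)^\gamma g_i(x)$ whenever $|x'-x|\le h$ and $1\le h\le x/2$;*

*(c) $\mathbb Eg_i(x-S_i(1))=g_i(x)+O(x^{-n})$ as $x\to\infty$, for every $n$.*

**Lemma 3.** *Let $J_i$ be the position of $S_i$ when it first leaves $[-R/4,R/4]$. For large $R$,*

$$\mathbb P\{|J_i-R|\le r\}\le Cr/R\quad(1\le r\le R/2),\qquad\mathbb P\{J_i>xR\}\le Cx^{-\gamma}\quad(x\ge1).$$

*Moreover, $\liminf_{R\to\infty}\mathbb P\{J_i>KR\}>0$ for every $K\ge1$.*

We observe the network at the ends of blocks. Start from $z\in\mathcal Z_0$ and put $R=|z|$. Define

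$$\kappa=\min\Big\{k\ge1:\ \max_{i\in I}|Y_i(T_k)-z_i|>R/4\ \text{ or }\ \mathcal E(T_k)>R/8\Big\}.$$

The *block* ends at time $T=T_\kappa$. We write

$$z'=Z(T),\qquad R'=|z'|,\qquad\mathcal E=\mathcal E(T),$$

$$y=(Y_i(T))_{i\in I},\qquad m=\max(R,\max y),\qquad D=m-\min y.$$

Thus $D$ is a noise-free substitute for $R'$.

**Lemma 4.** *There is $\delta\in(0,1/4)$ such that the following hold for large $R$.*

*(a) For $k<\kappa$ we have $|Z(T_k)|\ge R/2$, and the neuron $i$ spiking at $T_k$ has $Y_i(T_k)\le R/2$.*

*(b) $|\max_jW_j(T)-m|\le4\mathcal E$ and $|R'-D|\le5\mathcal E$.*

*(c) $\mathbb E\kappa\le R^2$, $\ \mathbb E\mathcal E\le CR$, $\ \mathbb P\{\mathcal E>R^{1-2\delta}\}\le CR^{-\delta}$ and $\mathbb E(D+R')^{\gamma/2}\le CR^{\gamma/2}$.*

*(d) For each fixed $K\ge1$, the probability that $\max y>KR$ and $\mathcal E\le R^{1-2\delta}$ is bounded away from zero as $R\to\infty$.*

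*(e) If $|I|\ge2$, then $\min y\le R$ and $\mathbb P\{D<R^{1-\delta}\}\le CR^{-\delta}$.*

Finally we introduce the function behind the proof. Let $s>0$ be such that $\theta=1-s\sigma$ satisfies $|\theta|\le\gamma/4$. Put

$$q(x)=\prod_{i\in I}u_i(x)^s,\qquad\Lambda(x)=xq(x),$$

so that $\Lambda$ is regularly varying with index $\theta$. For arbitrary $y\in\mathbb R^I$ and $m\in\mathbb R$, put

$$\Pi(\ell,y)=\prod_{i\in I}g_i(\ell-y_i)^s,\qquad Q(x)=\int_0^x\Pi(\ell,0)\,d\ell,$$

$$A(y,m)=\lim_{L\to\infty}\Big(\int_m^L\Pi(\ell,y)\,d\ell-Q(L)\Big).$$

For $s=1$, this is a smoothed and centred mean number of common ladder points above $m$ of walks started at $y$. The power $s$ lets us treat every case as nearly borderline.

**Lemma 5.** *Let $|I|\ge2$. For every $\rho>|\theta|$,*

$$\int_{\mathbb R}|\Pi(\ell,y)-\Pi(\ell,0)|\,d\ell\le C(1+|y|)^\rho,\qquad|A(y,m)|\le C(1+|y|+|m|)^\rho.\tag{3}$$

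*Adding the same number to $m$ and to all $y_i$ leaves $A(y,m)$ unchanged. If $\max y\le m$ and $D=m-\min y\ge1$, then, with constants independent of $s$:*

*(a) $|A(y,m)+Q(D)|\le C_0\Lambda(D)$;*

*(b) $|A(y',m')-A(y,m)|\le C(h/D)^{\gamma/2}\Lambda(D)$ whenever $\max y'\le m'$, $|y'-y|\le h$, $|m'-m|\le h$ and $1\le h\le D/16$;*

*(c) $\int_{-\infty}^m\Pi(\ell,y)\,d\ell\le CD^{-\gamma}\Lambda(D)$ if $m=\max y$.*

## 3 Proofs of auxiliary results

We use the uniform convergence theorem, Karamata's integration and Tauberian theorems, and Potter's bounds (Bingham *et al.* (1987), Chapter 1). For $u_i$, the last of these says that for every $\varepsilon>0$ and $0\le x\le x'$,

$$C_\varepsilon^{-1}r^{\alpha_i-2-\varepsilon}\le\frac{u_i(x')}{u_i(x)}\le C_\varepsilon r^{\alpha_i-2+\varepsilon},\qquad r=\frac{1+x'}{1+x}.\tag{4}$$

### 3.1 Proof of Lemma 1

Take a convex $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,-2]$ and $\phi'=1$ on $[-1,\infty)$. Put $\phi_L(x)=L\phi(x/L)$. Then

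$$0\le\phi_L(x+v)-\phi_L(x)-v\phi_L'(x)\le C\min(|v|,v^2/L).\tag{5}$$

Consider

$$f(z)=z_a+\sum_{j\notin I}\frac{w_j+2}{H_j-w_j}\,\phi_L(z_a-z_j).$$

On the orthant, $0\le f(z)\le C_L(1+z_a)$. Each $X_a-X_j$ has mean zero. By (5) and dominated convergence, the generator of $X$ applied to $f$ equals $-\nu+o(1)$ as $L\to\infty$, uniformly in $z$.

At a spike of $j\notin I$ we have $z_a-z_j\ge0$, so $\phi_L'(z_a-z_j)=1$. This difference has mean increment $w_j-H_j$, and the other differences in $f$ have mean increment zero. The mean increment of $f$ is therefore $w_j-(w_j+2)+o(1)$, again uniformly.

Fix $L$ large. Dynkin's formula gives

$$\frac\nu2\,\mathbb E(T_0\wedge t)+\mathbb E\sum_j\eta_j(T_0\wedge t)\le f(z),$$

and the first claim follows as $t\to\infty$.

Apply this claim just after $T_k$, with $a$ the neuron that has just been reset. Given $\mathcal F_k$, the length of $[T_k,T_{k+1})$ and the number of spikes in it have bounded means. Hence $\mathbb E[T_\kappa+\sum_j\eta_j(T_\kappa)]\le C\mathbb E\kappa$.

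Since $x^{p/2}$ is subadditive, the Burkholder–Davis–Gundy inequality bounds the $p$-th moment of the maximum of a martingale by a constant times the expected sum of the $p$-th powers of its increments. Apply this to the centred signals and to the compensated large jumps of $X$. For the rest of $X(t)+\nu t\mathbf 1$ use Doob's $L^2$ inequality. Bound the $p$-th power of the largest non-critical reset by the sum of the $p$-th powers. By (B) and Wald's identity,

$$\mathbb E\,\mathcal E(T_\kappa)^p\le C\Big(1+\mathbb ET_\kappa+\mathbb E\sum_j\eta_j(T_\kappa)\Big)\le C\mathbb E\kappa.\qquad\blacksquare$$

### 3.2 Proof of Lemma 2

Drop the index $i$. The step $\zeta=S(1)$ has mean zero and satisfies $\zeta>-w$. Let $\mu$ be its law. Let $\mu_+$ and $\mu_-$ be the laws of the strict ascending and weak descending ladder heights. Both are proper, and $\mu_-$ is carried by $[-w,0]$ and has nonzero mean. The Wiener–Hopf factorisation (Feller (1971), Section XII.3) reads

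$$\delta_0-\mu=(\delta_0-\mu_+)*(\delta_0-\mu_-).\tag{6}$$

Let $\varphi,\varphi_+,\varphi_-$ be the corresponding characteristic functions, and let $U=\sum_{n\ge0}\mu_+^{*n}$.

There is $\omega_0\in(0,1)$ such that for $0<|\omega|<\omega_0$ and $t=1/|\omega|$,

$$|1-\varphi(\omega)|\ge\mathbb E(1-\cos\omega\zeta)\ge c\,\mathbb P\{t<\zeta\le2t\}\ge c\overline F(t),$$

$$|\varphi'(\omega)|=|\mathbb E\zeta(e^{\mathrm i\omega\zeta}-1)|\le\mathbb E\min(2|\zeta|,\zeta^2/t)\le Ct\overline F(t).$$

Choose a strictly positive Schwartz probability density $\psi$ whose characteristic function $\widehat\psi$ is supported in $(-\omega_0,\omega_0)$. For instance, take the squared modulus of the Fourier transform of a smooth function with small support, convolve it with a Gaussian density, and normalise. Put $g=\psi*U$.

The measure $U$ is carried by $[0,\infty)$ and is uniformly bounded on unit intervals. So $g$ is positive, bounded and continuous, and it decays faster than any power at $-\infty$. By (6), $g-g*\mu=\psi-\psi*\mu_-$, which proves (c).

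Put

$$\chi=\frac{\widehat\psi}{1-\varphi_+}=\frac{\widehat\psi\,(1-\varphi_-)}{1-\varphi},$$

with $\chi=0$ outside the support of $\widehat\psi$. We have $|1-\varphi_-(\omega)|\le w|\omega|$ and $|\varphi_-'|\le w$. Hence, again with $t=1/|\omega|$,

$$|\chi(\omega)|\le Ctu(t),\qquad|\chi'(\omega)|\le Ct^2u(t).$$

In particular $\chi$ is integrable, and

$$g(x)=\frac1{2\pi}\int e^{-\mathrm i\omega x}\chi(\omega)\,d\omega.$$

To justify this, invert the transform of $\psi*\sum_nr^n\mu_+^{*n}$ and let $r\uparrow1$, using $|1-r\varphi_+|\ge r|1-\varphi_+|$.

Now let $t\ge1$ be arbitrary and let $x>0$. Karamata's theorem and an integration by parts give

$$\int_{|\omega|\le1/t}|\chi|\,d\omega\le Cu(t),\qquad\Big|\int_{|\omega|>1/t}e^{-\mathrm i\omega x}\chi\,d\omega\Big|\le\frac Cx\Big(tu(t)+\int_1^tu\Big)\le\frac{Ctu(t)}x.$$

The choice $t=x$ gives $g(x)\le Cu(x)$. For $x,x',h$ as in (b), the choice $t=\sqrt{hx}$ gives

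$$|g(x')-g(x)|\le C\Big(\frac ht+\frac tx\Big)u(t)\le C(h/x)^\gamma u(x),\tag{7}$$

by (4) and $\gamma<(\alpha-1)/2$.

It remains to prove the lower bound in (a), since (b) then follows from (7). All measures in (6) are carried by $[-w,\infty)$, so we may take Laplace transforms. As $\lambda\downarrow0$,

$$\int e^{-\lambda x}U(dx)=\frac{\int(e^{-\lambda x}-1)\,\mu_-(dx)}{\mathbb E(e^{-\lambda\zeta}-1+\lambda\zeta)}\sim\frac{c\lambda}{\overline F(1/\lambda)}.$$

The Tauberian theorem gives $U[0,x]\sim c_1xu(x)$ for some $c_1>0$. Hence $\int_{-\infty}^xg\sim c_1xu(x)$ as well. The average of $g$ over $[x,(1+\varepsilon)x]$ is thus asymptotic to

$$c_1\varepsilon^{-1}\big((1+\varepsilon)^{\alpha-1}-1\big)u(x).$$

By (7), this average differs from $g(x)$ by at most $C\varepsilon^\gamma u(x)$. Taking $\varepsilon$ small gives $g(x)\ge cu(x)$ for large $x$. For bounded $x$ the bound follows from positivity and continuity. $\blacksquare$

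### 3.3 Proof of Lemma 3

Keep the notation above, and let $U_-=\sum_{n\ge0}\mu_-^{*n}$. By (6), $\mu_+$ agrees with $\mu*U_-$ on $(0,\infty)$. The measure $U_-$ is carried by $(-\infty,0]$ and gives mass at most $Cr$ to an interval of length $r\ge1$. Therefore $\mu_+[b,b+r]\le Cr\overline F(b)$ for $b>0$.

If $J>0$, then $J$ is the first ascending ladder point above $R/4$. So for $b\ge R/2$ and $r\ge1$,

$$\mathbb P\{b\le J\le b+r\}\le U[0,R/4]\cdot Cr\overline F(b/2)\le\frac{Cr\overline F(b)}{R\overline F(R)}.$$

This gives the first bound. Summing over unit intervals gives the second:

$$\mathbb P\{J>xR\}\le Cx\overline F(xR)/\overline F(R)\le Cx^{-\gamma}.$$

For the last claim, let $f(x)=\sqrt{R^2+x^2}$. For all $x$,

$$\mathbb Ef(x+\zeta)-f(x)\le C\,\mathbb E\min(|\zeta|,\zeta^2/R)\le CR\overline F(R).$$

Since $f(J)-f(0)\ge cR$, the exit time $\tau$ has mean at least $c/\overline F(R)$. A step larger than $(K+1)R$ from inside the interval ends above $KR$. Hence

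$$\mathbb P\{J>KR\}\ge\mathbb E\tau\cdot\mathbb P\{\zeta>(K+1)R\},$$

which is bounded away from zero. $\blacksquare$

### 3.4 Proof of Lemma 4

Let $a\in I$ be the neuron spiking at time zero, so that $z_a=0$. Let $b$ be a neuron with $z_b=R$.

**(a)** For $t\le T_{\kappa-1}$ we have $Y_a(t)\le R/4$ and $|M(t)|\le R/8$. Any neuron $j$ spiking at such a time has $W_j(t)\le W_a(t)$, and so $Y_j(t)\le R/2$. In particular, no neuron with $z_j>R/2$ spikes in $[0,T_{\kappa-1}]$. Thus $Z_b\ge W_b-W_a\ge R/2$ on this interval. This proves (a).

It also follows that $Y_i(T_{\kappa-1})\le R$ for all $i\in I$. The spike at $T_{\kappa-1}$ changes only one of these coordinates. So at most one coordinate of $y$ exceeds $R$.

**(b)** If $j$ is critical, or does not spike before $T$, then $W_j(T)\le m+\mathcal E$. If $j\notin I$ has its last spike before $T$ at time $t$, then

$$W_j(T)\le W_j(t)+3\mathcal E\le W_a(t)+3\mathcal E\le m+4\mathcal E.$$

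In the other direction, $\max_jW_j(T)\ge\max y-\mathcal E$. If $b$ does not spike before $T$, then $W_b(T)\ge R-\mathcal E$. Otherwise its first spike lies in $(T_{\kappa-1},T)$. At that time $W_a\ge W_b$ and $Y_a=y_a$, so $y_a\ge R-2\mathcal E$. In both cases $\max_jW_j(T)\ge m-3\mathcal E$.

The minimum of $W(T)$ is attained at a critical neuron, so it is within $\mathcal E$ of $\min y$. Since $R'=\max_jW_j(T)-\min_jW_j(T)$, part (b) follows.

**(c)** Fix $\alpha$ with $\max_{i\in I}\alpha_i<\alpha<p$. A step of a critical walk larger than $R/2$ ends the block, so $\mathbb E\kappa\le R^\alpha$ for large $R$. By Lemma 1, $\mathbb E\mathcal E^p\le CR^\alpha$. This gives both bounds on $\mathcal E$, with $\delta=(p-\alpha)/5$.

Each $y_i-z_i$ either lies in $[-R/4,R/4]$ or equals $J_i$, and $J_i\ge-R/4-w_i$. Hence $D\le2R+\sum_{i\in I}J_i^+$. The last bound now follows from Lemma 3 and (b).

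**(d)** The walks $S_i$ are independent. By Lemma 3 and (c), with probability bounded away from zero, all $J_i$ exceed $KR$ and $\mathcal E\le R^{1-2\delta}<R/8$. On this event the block ends through the exit of one of the walks, so $\max y>KR$.

**(e)** At most one coordinate of $y$ exceeds $R$, so $\min y\le R$. Both $R$ and $y_a$ then lie in $[\min y,m]$, and $D\ge|y_a-R|$. Either $|y_a|\le R/4$ or $y_a=J_a$. Apply Lemma 3 with $r=R^{1-\delta}$. $\blacksquare$

### 3.5 Proof of Lemma 5

The index of $q$ is at most $\gamma/4-1$. For $a\in I$, the index of $\prod_{i\ne a}u_i^s$ is

$$\theta-1+(1-\theta)\frac{2-\alpha_a}\sigma>2\gamma-1.$$

Using (4) with a fixed small $\varepsilon$, we obtain for $1\le r\le D$

$$\int_D^\infty(D/t)^\gamma q(t)\,dt\le C\Lambda(D),\qquad u_a(D)^s\int_0^r\prod_{i\ne a}u_i(t)^s\,dt\le C(r/D)^\gamma\Lambda(D).\tag{8}$$

By Lemma 2(a,b), if $|y'-y|\le h$, $h\ge1$ and $\ell-\max y\ge2h$, then

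$$|\Pi(\ell,y')-\Pi(\ell,y)|\le C\Big(\frac h{\ell-\max y}\Big)^\gamma\Pi(\ell,y).\tag{9}$$

The constants in (8) and (9) do not depend on $s$, which ranges over a compact subinterval of $(0,\infty)$.

To prove (3), put $h=1+|y|$. By (8) and (9), the range $\ell\ge2h$ contributes at most $C\Lambda(h)$. By Lemma 2(a), the integrals of $\Pi(\cdot,y)$ and $\Pi(\cdot,0)$ over $(-\infty,2h]$ are at most $C+C\int_0^{3h}q\le Ch^\rho$. This proves the first bound in (3), and with it the existence of $A$ and the second bound. Shift invariance holds because $Q(L+v)-Q(L)\to0$ for fixed $v$.

For the remaining claims, shift so that $\min y=y_a=0$ and $m=D$. For $t\ge0$, Lemma 2(a) and (4) give

$$\Pi(m+t,y)\le Cu_a(D+t)^s\prod_{i\ne a}u_i(t)^s.$$

Hence, by (8),

$$\int_m^{m+r}\Pi(\ell,y)\,d\ell\le C(r/D)^\gamma\Lambda(D),\qquad1\le r\le D.\tag{10}$$

**(a)** We have

$$A(y,m)+Q(D)=\int_D^\infty\big(\Pi(\ell,y)-\Pi(\ell,0)\big)\,d\ell.$$

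On $[D,2D]$ use (10) and $\Pi(\ell,0)\le Cq(D)$. On $[2D,\infty)$ use (9), with base point $0$ and $h=D$, and then (8).

**(b)** Put $r=\sqrt{hD}\in[4h,D/4]$. Apply (10) to $(y,m)$ and to $(y',m')$. It shows that the integrals of $\Pi(\cdot,y)$ over $[m,m+r]$ and of $\Pi(\cdot,y')$ over $[m',m+r]$ are at most $C(r/D)^\gamma\Lambda(D)$.

By (9) and (10), the integral of $|\Pi(\cdot,y')-\Pi(\cdot,y)|$ over $[m+r,m+D]$ is at most $C(h/r)^\gamma\Lambda(D)$. By (9) and (8), its integral over $[m+D,\infty)$ is at most $C(h/D)^\gamma\Lambda(D)$. Since $r/D=h/r=(h/D)^{1/2}$, part (b) follows.

**(c)** Let $y_j=m$. Then $j\ne a$, and $\Pi(m-t,y)\le Cg_j(-t)^sg_a(D-t)^s$. Split the integral over $t\ge0$ at $D/2$ and use the rapid decay of $g_j(-t)$. This gives the bound $Cu_a(D)^s$. Now apply (8) with $r=1$. $\blacksquare$

## 4 Proof of Theorem 2

By Lemma 1, $T_0<\infty$ a.s., so we may start in $\mathcal Z_0$. Restarting the construction at the end of each block gives a Markov chain $(z^{(n)})$ on $\mathcal Z_0$. The end times of the blocks tend to infinity, because a bounded time interval contains finitely many spikes.

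Suppose first that $I=\{a\}$. Then (2) holds, and $D=(R-y_a)^+\le2R$. By Lemma 4(b,c), $\mathbb ER'\le CR$. On the event in Lemma 4(d) we have $D=0$, and so $R'\le5R^{1-2\delta}$. Therefore, for large $R$,

$$\mathbb E\log(1+R')-\log(1+R)\le C-c\log R\le-1.$$

By Foster's criterion the chain visits a fixed bounded set infinitely often, and the network is recurrent. From now on let $|I|\ge2$.

**Step 1. The Lyapunov function.** We have $\Pi(\ell,0)\ge c_0q(\ell)$ for $\ell\ge0$, with $c_0$ independent of $s$. Fix $K$ such that $c_0\log K\ge3(C_0+1)$, and put $\rho=\delta\gamma/6$. Choose

$$s=1\ \text{ if }\sigma=1,\qquad1<s<1/\sigma\ \text{ if }\sigma<1,\qquad1/\sigma<s<1\ \text{ if }\sigma>1.$$

Take $s$ so close to $1/\sigma$ that $|\theta|<\rho$ and $K^{|\theta|}\le2$. There are two cases.

- In the *divergent case*, (2) holds. Then $s\ge1$ and $Q(\infty)=\infty$.
- In the *convergent case*, (2) fails. Then $s\le1$ and $Q(\infty)<\infty$.

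By the uniform convergence theorem, both $Q(KR)-Q(R)$ and $Q(R)-Q(R/K)$ are at least $(C_0+1)\Lambda(R)$ for large $R$. For $z\in\mathcal Z_0$, write $z_I=(z_i)_{i\in I}$ and $A(z)=A(z_I,|z|)$. Lemma 5(a) gives, for large $R=|z|$,

$$-Q(KR)+\Lambda(R)\le A(z)\le-Q(R/K).\tag{11}$$

Define

$$V(z)=\begin{cases}1+\sup_{\mathcal Z_0}A-A(z)&\text{in the divergent case},\\[2pt] Q(\infty)+A(z)=\displaystyle\int_{|z|}^\infty\Pi(\ell,z_I)\,d\ell&\text{in the convergent case}.\end{cases}$$

On bounded subsets of $\mathcal Z_0$, the function $V$ is bounded away from zero and infinity. By (11), as $R\to\infty$ it tends to infinity in the divergent case and to zero in the convergent case. In both cases $V(z)\le R^{\theta+o(1)}$.

**Step 2. The effect of the resets.** Let $\ell\ge R$ and $k<\kappa$, and let neuron $i$ spike at $T_k$. By Lemma 4(a), $x=\ell-Y_i(T_k)\ge\ell/2$. If $s\le1$, Jensen's inequality and Lemma 2(c) give

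$$\mathbb Eg_i(x-\zeta)^s\le g_i(x)^s+C\ell^{-4},$$

where $\zeta$ is the new step of $S_i$ and the expectation is conditional on $\mathcal F_k$. The other factors of $\Pi$ are bounded and do not change. Summing over $k<\kappa$ yields

$$\mathbb E\Pi(\ell,y)\le\Pi(\ell,z_I)+C\ell^{-4}R^2.$$

If $s\ge1$, the same argument gives the reverse inequality with the error subtracted.

Integrate over $\ell\ge R$. Fubini's theorem applies by (3), Lemma 4(c) and the bound $|y|\le R+D$. We obtain

$$\mathbb EA(y,R)\le A(z)+C/R\quad(s\le1),\qquad\mathbb EA(y,R)\ge A(z)-C/R\quad(s\ge1).\tag{12}$$

**Step 3. The effect of the noise.** By shift invariance,

$$A(z')=A\big((W_i(T))_{i\in I},\ \max_jW_j(T)\big).$$

Let $G=\{\mathcal E\le R^{1-2\delta},\ D\ge R^{1-\delta}\}$. By Lemma 4(c,e), $\mathbb P(G^c)\le CR^{-\delta}$.

On $G$, Lemma 4(b) lets us compare $A(z')$ with $A(y,m)$ by Lemma 5(b), with $h=4R^{1-2\delta}$. If $m>R$, then $m=\max y$, and we compare $A(y,m)$ with $A(y,R)$ by Lemma 5(c). Since $\Lambda(D)\le CD^\rho$ and $\rho<\gamma/2$, on $G$ we get

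$$|A(z')-A(y,R)|\le C(h/D)^{\gamma/2}D^\rho\le CR^{\rho-\delta\gamma/2}=CR^{-2\rho}.$$

On $G^c$, (3) bounds the same difference by $C(R+D+R')^\rho$. By the Cauchy–Schwarz inequality and Lemma 4(c), this contributes at most $CR^{\rho-\delta/2}\le CR^{-2\rho}$ to the expectation. Together with (12), this shows that in both cases

$$\mathbb EV(z')\le V(z)+CR^{-2\rho}.\tag{13}$$

**Step 4. Absorbing the error.** Apply Lemma 4(d) with $K^2+2$ in place of $K$. By parts (b) and (e) of that lemma, $R'\ge K^2R$ with probability at least $c$. On this event (11) gives

$$A(z')\le-Q(KR)\le A(z)-\Lambda(R).$$

So, on this event and for large $R$,

$$\Big(\sqrt{V(z')}-\sqrt{V(z)}\Big)^2\ge\frac{\Lambda(R)^2}{4(V(z)+\Lambda(R))}\ge R^{\theta-o(1)}\ge R^{-\rho}.$$

Use the identity $2\sqrt v(\sqrt{v'}-\sqrt v)=v'-v-(\sqrt{v'}-\sqrt v)^2$ together with (13). There is $R_0$ such that for $R>R_0$,

$$2\sqrt{V(z)}\ \mathbb E\Big[\sqrt{V(z')}-\sqrt{V(z)}\Big]\le CR^{-2\rho}-cR^{-\rho}<0.\tag{14}$$

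**Step 5. Conclusion.** We first check that $\limsup_n|z^{(n)}|=\infty$ a.s. Fix $B$, let $|z|\le B$, and let $a$ spike at time zero. By Lemma 1,

$$\mathbb P\{S_a(1)>x,\ \mathcal E(T_1)\le x/4\}\ge\mathbb P\{S_a(1)>x\}-Cx^{-p}.$$

The right-hand side is positive for a large fixed $x>4B$. On this event $\kappa=1$, and comparing $a$ with another critical neuron gives $R'\ge x/2-B>B$. So the chain leaves every ball in one step with probability bounded below, and the claim follows.

In the divergent case, stop $\sqrt{V(z^{(n)})}$ when the chain enters $\{|z|\le R_0\}$. By (14) this is a nonnegative supermartingale, so it is a.s. bounded. Since $V\to\infty$ and the chain is unbounded, the chain must enter that set. By the Markov property it does so infinitely often, and the network is recurrent.

In the convergent case, let $\varepsilon=\inf_{|z|\le R_0}\sqrt{V(z)}>0$. By (14), $\min(\varepsilon,\sqrt{V(z^{(n)})})$ is a nonnegative supermartingale. It converges, and its limit is zero because the chain is unbounded. Hence $|z^{(n)}|\to\infty$. By Lemma 4(a), $|Z(T_k)|\to\infty$ a.s.

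It remains to pass to all times. By Lemma 1 and Wald's identity, $\mathbb E|Z(T_0)|\le C(1+|z|)$. So for each $B$ there is $B'$ such that $\mathbb P\{|Z(T_0)|\le B'\}\ge1/2$ whenever $|z|\le B$. The strong Markov property gives

$$\mathbb P\Big\{\inf_{t'>t}|Z(t')|<B\Big\}\le2\,\mathbb P\{|Z(T_k)|\le B'\text{ for some }T_k\ge t\}.$$

The right-hand side tends to zero as $t\to\infty$. Thus the network is transient. $\blacksquare$

## 5 Proof of Theorem 1

Here we assume only (1) and the nonsingular Gaussian part.

Let $H_1<w_1$. Let $\widetilde\eta(t)$ count the spikes of neuron 1 when it is isolated and started at $1$. By the strong law of large numbers, $\widetilde\eta(t)/t\to\nu/H_1$. Hence, for $j\ne1$,

$$\frac1t\Big(X_j(t)+\sum_{k\le\widetilde\eta(t)}\xi^{(k)}_{1j}\Big)\to\nu\Big(\frac{w_1}{H_1}-1\Big)>0\quad\text{a.s.}$$

Choose $L$ so that, with probability at least $1/2$, the bracketed processes on the left all stay above $-L$ forever. Starting the isolated neuron below $1$ only increases its spike count. So from any state in

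$$\Gamma=\{z:\ z_1\le1,\ z_j\ge L\text{ for }j\ne1\},$$

with probability at least $1/2$ no other neuron ever spikes and $|Z(t)|\to\infty$.

Now let $|z|\le B$. The first spike occurs no later than the passage of $X_1$ to $-B$. So there is $\varepsilon=\varepsilon(B)>0$ such that, with probability at least $1/2$, the state just after this spike lies in $[\varepsilon,1/\varepsilon]^N$. From there the process reaches $\Gamma$ without a spike if, for one unit of time, it follows closely enough the segment to $(1/2,L+1,\dots,L+1)$. The nonsingular Gaussian part gives this event a probability bounded below.

Consequently $\inf_{|z|\le B}\mathbb P\{|Z(t)|\to\infty\}>0$. By the Markov property and Lévy's zero–one law, the event $\{\liminf|Z(t)|<B\}$ is null. As $B$ is arbitrary, the network is transient.

A transient network has no stationary distribution. For the second claim we may therefore assume that $H_1=w_1$ and $H_2\ge w_2$. Put $\Delta=Z_2-Z_1$. Between spikes $\Delta$ moves as a centred Lévy process with Gaussian variance $v>0$. At every spike its mean jump is nonnegative.

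The function $\phi(x)=x+\sqrt{1+x^2}$ is increasing and Lipschitz, and $\phi''>0$. Itô's formula gives, for any initial law,

$$\mathbb E\big[\phi(\Delta(1))-\phi(\Delta(0))\big]\ge\frac v2\,\mathbb E\int_0^1\phi''(\Delta(t))\,dt>0.$$

The difference on the left is integrable, since $\sup_z\mathbb E\eta_i(1)<\infty$. Under a stationary law its two terms have the same distribution. Truncating both at level $n$ and using dominated convergence then shows that its mean is zero. This is a contradiction. $\blacksquare$

## Appendix

### Proof of Remark 1

We may start in $\mathcal Z_0$. On the event that neuron $j$ spikes finitely often, $B=\sup_tY_j(t)$ is finite. A critical neuron $i$ spiking at a time $t\le T_n$ has $W_i(t)\le W_j(t)$, and so $Y_i(t)\le B+2\mathcal E(T_n)$. Some critical neuron spikes at least $n/N$ times before $T_n$. Hence, on this event,

$$\min_{i\in I}\max_{k<n/N}S_i(k)\le B+2\mathcal E(T_n)\qquad\text{for all }n.$$

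Take $\beta$ with $1/p<\beta<1/\max_{i\in I}\alpha_i$. By Lemma 1, $n^{-\beta}\mathcal E(T_n)\to0$ in probability. Each $S_i$, rescaled by $n^{1/\alpha_i+o(1)}$, converges to a centred stable process, whose supremum over any initial interval is a.s. positive. So the left-hand side divided by $n^\beta$ tends to infinity in probability. The event is therefore null.

### Comments on Remark 2

Let $N\ge3$ and $X(t)=-\nu t\mathbf 1$. Let all $\xi^{(k)}_{ij}$ be independent Pareto variables with a common law of exponent $\alpha\in(2-1/N,2)$. All neurons are critical and (2) holds.

The pair $(Z_1-Z_3,Z_2-Z_3)$ is constant between spikes. At spikes it performs a random walk whose step law does not depend on which neuron spikes. The characteristic function of a step has modulus at most $1-c|\omega|^\alpha$ near zero. Since $|\omega|^{-\alpha}$ is locally integrable in the plane, the walk is transient by the Chung–Fuchs criterion. Hence the network is transient.
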